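# How Likely Is a Tie? A Volume Formula and an Airy Law for Assignment Problems with Integer Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

An assignment model that is meant to offer a choice of optimal jobs needs alternative optimal solutions, and one way to obtain them is to score the jobs coarsely. We calculate how often this succeeds. Suppose that $n$ sailors are eligible for all of $n+s$ jobs and have independent integer score vectors. We show that the probability that a given assignment is the only optimal one is exactly the volume under a staircase built from the choice probabilities of single sailors. We evaluate this volume asymptotically for independent scores that are uniform on $L$ levels or geometric on the scale $L$, for all $L$ and all $0\le s\le n$. With no spare jobs, the probability of a unique optimum is, up to $o(1)$, the Laplace transform of the Brownian excursion area at $n^{3/2}/(\sqrt3\,L)$. For $\sqrt n\ll s\le n$ it is $\exp(-ns/2L)+o(1)$, and a Brownian bridge with drift covers the range between.

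**Key words:** Assignment Problems, Optimal Partition, Isolation Lemma, Brownian Excursion, Airy Distribution

## 1 Introduction

Alternative optimal solutions to an assignment problem are usually treated as a nuisance. Holder [7] showed that they can be a resource. An interior-point solution reveals every job that a sailor can receive optimally, and these jobs can be offered as a list. His Navy model uses only five scores, partly on the ground that fewer scores make ties more likely. This raises a quantitative question. Given the numbers of sailors, spare jobs and score levels, how likely is it that there is any choice to offer?

The standard tool is the isolation lemma of Mulmuley, Vazirani and Vazirani [13]. For $n$ sailors, $m$ jobs and independent scores uniform on $L$ levels, it bounds the probability of a tie by $nm/L$. Much more is known about the optimal *value* of a random assignment problem, including its limit [1], its Gaussian fluctuations [12], and bounds for integer costs [14]. The simulations of Houdayer and Martin [8] for a related matching model suggest that the best solutions are separated by about $n^{-3/2}$ when the costs are continuous and of order one. We know of no earlier formula, exact or asymptotic, for the probability of a tie.

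We give both. Theorem 3 expresses the probability of uniqueness through a volume, for arbitrary independent integer score vectors. Theorem 4 evaluates it for independent uniform or geometric scores when $n\le m\le 2n$. In particular, if $m=n$ and $n^{3/2}/L\to t\in(0,\infty)$, then
$$\Pr(\text{the optimal assignment is unique})\;\longrightarrow\;\sqrt{\frac{2\pi}{3}}\;t\sum_{k\ge1}\exp\!\Big(-a_k\,(t^2/6)^{1/3}\Big),\tag{1}$$
where $-a_1,-a_2,\dots$ are the zeros of the Airy function.

## 2 Notation and Preliminary Results

There are $n$ sailors and $m=n+s$ jobs. Every sailor is eligible for every job, and sailor $i$ has the score vector $c_i=(c_{i1},\dots,c_{im})\in\mathbb Z^m$. An *assignment* is an injection from the sailors to the jobs, and it is *optimal* if its total score is least. The model in [7] lets a sailor take several jobs, but no optimal solution does so when the scores are positive, and adding a constant to all scores does not change which injections are optimal.

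By Theorem 1 of [7], a strictly complementary solution is fractional exactly on the pairs used by some, but not all, optimal assignments. So the optimal partition offers some sailor a choice if, and only if, the optimum is not unique.

We write $\{y\}$ for the fractional part of a real number $y$, and *whp* means with probability tending to one as $n\to\infty$. Constants in $O(\cdot)$ are absolute.

Uniqueness can be tested with prices. For $v\in\mathbb Z^m$ let
$$D_j(v)=\{\gamma\in\mathbb Z^m:\ \gamma_j+v_j<\gamma_k+v_k\text{ for all }k\ne j\}$$
be the set of score vectors for which job $j$ is strictly best at the prices $v$. We use the price vectors
$$\mathcal V=\{v\in\mathbb Z^m:\ v\ge0,\ \ \min_{j\le n}v_j=0,\ \ v_k=0\text{ for }k>n\}.$$
The *identity* gives job $j$ to sailor $j$. The following lemma is a form of linear programming duality.

**Lemma 1** *The identity is the unique optimal assignment if, and only if, for every $v\in\mathcal V$ there is a $j\le n$ with $c_j\in D_j(v)$.*

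**Proof:** Suppose that some $v\in\mathcal V$ has no such $j$. Then each $j\le n$ has a job $f(j)\ne j$ with $c_{j,f(j)}-c_{jj}\le v_j-v_{f(j)}$. Iterate $f$ from a job $j\le n$ of price zero. We either enter a cycle or follow a path to a job $k>n$. Moving the sailors along this cycle or path does not increase the total score, because the prices telescope.

Conversely, suppose that another assignment is at least as good as the identity. The two differ on disjoint cycles and paths, and one of these changes the score by at most zero.

If it is a cycle, choose prices on it, with minimum zero, so that $v_j-v_k=c_{jk}-c_{jj}$ on all but one of its moves $j\to k$. On the remaining move we then have $v_j-v_k\ge c_{jk}-c_{jj}$. If it is a path, replace it by its shortest nonempty terminal piece whose change is at most zero. Give the first job the price zero, and give each later job the change of the piece that starts there.

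In both cases give the remaining jobs $j\le n$ very high prices. Then $v\in\mathcal V$, and no $c_j$ lies in $D_j(v)$. ■

We need two results from probability. Let $W$ be a standard Brownian bridge, and set
$$Z(p)=W(p)-\int_0^1W(u)\,du,\qquad 0\le p\le1 .$$
The covariance of $Z(p)$ and $Z(p')$ is $\frac1{12}-\frac12|p-p'|(1-|p-p'|)$. Hence the law of $Z$, viewed as a process on the circle $\mathbb R/\mathbb Z$, is invariant under rotations and under a change of sign.

**Theorem 1 (Darling [2]; see also [9])** *The variable $\max Z$ has the law of the area under a standard Brownian excursion, and for $u>0$,*
$$\mathbb E\,e^{-u\max Z}=\sqrt{2\pi}\;u\sum_{k\ge1}\exp\big(-2^{-1/3}a_ku^{2/3}\big).$$

**Theorem 2 (see [11, Section 2.2])** *For each $n$, let $U_1,U_2,\dots$ be finitely many independent variables on $[0,1]$, whose densities converge uniformly to $1$ as $n\to\infty$. Let the weights $\beta_k$ satisfy $\sum\beta_k^2\to1$ and $\max|\beta_k|\to0$. Then the process $\sum_k\beta_k\big(\mathbf 1[U_k<p]-\Pr(U_k<p)\big)$ converges weakly to $W(p)$ in the uniform norm.*

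## 3 A Random Assignment Problem

Our first result reduces the probability of uniqueness to probabilities that involve one sailor at a time. The sailors need not be identically distributed, and the scores of one sailor may depend on each other in any way.

**Theorem 3** *Let $c_1,\dots,c_n$ be independent random vectors in $\mathbb Z^m$, and let $\sigma_j(v)=\Pr(c_j\in D_j(v))$. The probability that the identity is the unique optimal assignment equals the volume of*
$$\Omega=\{x\in[0,1]^n:\ \text{no }v\in\mathcal V\text{ has }\sigma_j(v)\le x_j\text{ for all }j\le n\}.$$

**Proof:** Let $x_1,\dots,x_n$ be uniform on $[0,1]$, independent of each other and of the scores. Give each sailor $j$ one of two rules. Under the first, $j$ *objects* to $v$ when $c_j\in D_j(v)$. Under the second, $j$ objects when $x_j<\sigma_j(v)$. Under either rule, if $j$ objects to $v$ and $D_j(v)\subseteq D_j(v')$, then $j$ objects to $v'$.

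Consider the event that every $v\in\mathcal V$ meets an objection. If all sailors use the first rule, Lemma 1 shows that this is the event in the theorem. If all use the second, its probability is $\operatorname{vol}\Omega$. So it is enough to show that changing the rule of one sailor $j$ does not change the probability.

Condition on the data of the other sailors, and let $\mathcal V'\subseteq\mathcal V$ consist of the vectors to which none of them objects. The event is that $j$ objects to all of $\mathcal V'$. If $\mathcal V'$ is empty, this is certain under both rules. Otherwise its probability under the second rule is $\inf_{v\in\mathcal V'}\sigma_j(v)$.

Take $v,v'\in\mathcal V'$, labeled so that $h=v_j-v'_j\ge0$, and define $v''_k=\min(v_k,\,v'_k+h)$. Since $0\le v''\le v$, we have $v''\in\mathcal V$. If $v''_k=v_k$, then $D_k(v'')\subseteq D_k(v)$. If $v''_k=v'_k+h$, then $D_k(v'')\subseteq D_k(v')$. One of these holds for every $k$, so $v''\in\mathcal V'$. Both hold for $k=j$, so $D_j(v'')\subseteq D_j(v)\cap D_j(v')$.

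The countable family $\{D_j(v):v\in\mathcal V'\}$ is therefore directed downward. Hence the probability that $c_j$ lies in its intersection is also $\inf_{v\in\mathcal V'}\sigma_j(v)$. ■

As an example, let $m=n=3$ and let the scores be fair bits. Up to the order of the coordinates, the minimal vectors $\sigma(v)$ are $(1,1,1)/8$, $(2,2,0)/8$ and $(5,0,0)/8$. The staircase under them has volume $34/512$. Directly, the identity is the unique optimum with total score zero for 25 matrices and with total score one for 9 matrices.

The proof combines the lattice property of assignment prices [16] with the exchange of a random rule for a uniform threshold, which is familiar from cascade models [10]. The region $\Omega$ is a continuous relative of the staircases that define graphical parking functions [15]. Parking functions are related to acyclic digraphs [6] and to the excursion area [4], which is one reason to expect (1). For costs without ties, a related Dirichlet law appears in the work of Xu [17].

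We now take all $nm$ scores to be independent, and we fix a positive integer $L$. In the *uniform model* each score is uniform on $\{0,\dots,L-1\}$. In the *geometric model* each score is $\lfloor LE\rfloor$, where $E$ is exponential with mean one. Let $P(n,s,L)$ be the probability that the optimal assignment is unique. For $t,b\ge0$ define
$$\Gamma(t,b)=\max_{0\le p\le1}\Big(\frac{t}{\sqrt3}\,Z(p)+b\,\big(p-\tfrac12\big)\Big).$$
The function being maximized is continuous and has integral zero. So $\Gamma(t,b)>0$ almost surely unless $t=b=0$.

**Theorem 4** *In both the uniform and the geometric model,*
$$P(n,s,L)=\mathbb E\exp\Big(-\Gamma\Big(\frac{n^{3/2}}L,\ \frac{ns}L\Big)\Big)+o(1)$$
*as $n\to\infty$, uniformly over $L\ge1$ and $0\le s\le n$.*

The proof is completed in Section 4. Since $\Gamma$ is continuous and homogeneous in $(t,b)$, Theorems 1 and 4 give the following.

**Corollary 1** *In either model, let $n\to\infty$ with $0\le s\le n$.*

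1. *If $s/\sqrt n\to0$ and $n^{3/2}/L\to t\in(0,\infty)$, then (1) holds.*
2. *If $s/\sqrt n\to\infty$, then $P(n,s,L)=e^{-ns/(2L)}+o(1)$.*
3. *The probability $P(n,s,L)$ tends to one exactly when $L/(n^{3/2}+ns)\to\infty$, and to zero exactly when this ratio tends to zero.*

The limit in (1) is about $0.70$, $0.49$ and $0.04$ at $t=1$, $2$ and $10$. Homogeneity also shows that the main term of Theorem 4 increases with $L$, which confirms Holder's design principle asymptotically in these models.

The next lemma reduces Theorem 4 to the geometric model. Its use of short alternating cycles follows Frieze and Sorkin [5].

**Lemma 2** *The values of $P(n,s,L)$ in the two models differ by $o(1)$, uniformly over $L\ge1$ and $0\le s\le n$.*

**Proof:** Suppose that $L\le n^{0.9}$, and color the pairs red or blue at random. In either model, a pair has score zero and a given color with probability at least $n^{-0.9}/4$. So whp each color contains an assignment of score zero [3], and both probabilities tend to zero.

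Now let $L>n^{0.9}$. Call a pair *cheap* if its score is at most $Ln^{-0.9}$, which happens with probability at least $n^{-0.9}/2$. By a union bound, whp any $k$ sailors have at least $\min(2k,0.9m)$ cheap neighbors, and any $k$ jobs have at least $\min(2k,0.9n)$.

Fix an optimal assignment, identify each filled job with its holder, and draw an arc from each sailor to each of that sailor's cheap jobs. The set reached from sailor $i$ by walks of $r$ arcs doubles with each step, until it contains an unfilled job or $0.9n$ sailors. The set from which $i$ is reached likewise doubles until it contains $0.9n$ sailors. So $i$ starts a path to an unfilled job, or lies on a cycle (possibly a loop), with $O(\log n)$ arcs. Moving the sailors along it cannot lower the total score. Hence the job held by $i$ has score $O(Ln^{-0.9}\log n)$.

The same argument applies after every score is truncated at $T=\lceil Ln^{-0.8}\rceil$. So whp the optimal assignments of both problems use only scores below $T$, and truncation does not change the optimal set. In both models each value below $T$ has probability $L^{-1}(1+O(T/L))$. The squared Hellinger distance between the laws of the truncated matrices is therefore $O(nm(T/L)^3)=O(n^{-0.4})$. ■

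## 4 Asymptotic Analysis

In this section the scores are geometric and $0\le s\le n$. We set
$$\epsilon=1/L,\qquad w=e^\epsilon-1,\qquad\lambda=\epsilon m .$$
We first write the volume in Theorem 3 as an expectation over a sample of exponential variables. We then show that the quantity in this expectation is governed by the error made in rounding the sample to a movable grid.

For $v\in\mathbb Z^m$ and $u\in\mathbb Z$ define
$$Y_v(u)=\exp\Big(-\epsilon\sum_{k\le m}(u+1-v_k)_+\Big),\qquad G_v(u)=w\sum_{u'\ge u}Y_v(u').$$
For $u\ge v_j$, the probability that job $j$ is strictly best and has score plus price equal to $u$ is $wY_v(u)$. Hence $\sigma_j(v)=G_v(v_j)$. Lowering any price strictly decreases every value of $G_v$.

For $x\in(0,\infty)^n$ let $x^*=\max_jx_j$, and extend $x$ by setting $x_k=x^*$ for $n<k\le m$. Define
$$\operatorname{val}(v)=\min_{j\le n}\frac{x_j}{G_v(v_j)},\qquad\Theta=\sup_{v\in\mathcal V}\operatorname{val}(v),\qquad\Theta_0=\sum_{k\le m}x_k,\qquad\Delta=\Theta-\Theta_0 .$$
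When $x$ is random, $x_1,\dots,x_n$ are the $n$ smallest of $m$ independent mean-one exponential variables, listed in random order. Their density is $\binom mn e^{-\Theta_0}$.

**Lemma 3** *The supremum $\Theta$ is attained, there are finitely many maximizers, and every maximizer $v$ satisfies*
$$\Theta\,G_v(v_k)\le x_k\le e^{-\epsilon}\,\Theta\,G_v(v_k-1)\qquad\text{for all }k\le m.\tag{2}$$
*Moreover, $\Delta\ge0$ and $P(n,s,L)=\mathbb E\,e^{-\Delta}$.*

**Proof:** Suppose that $x_j>e^{-\epsilon}\operatorname{val}(v)\,G_v(v_j-1)$ for some $j\le n$. If $v_j\ge1$, lower $v_j$ by one. This changes $\sigma_j$ to $e^{-\epsilon}G_v(v_j-1)$ and decreases every other $\sigma_k$, so it increases the value. If $v_j=0$, lower by one the prices of $j$ and of all $k>n$, and then add one to every price. This also stays in $\mathcal V$ and increases the value.

On $\mathcal V$ we have $\operatorname{val}(v)\le x^*e^{\lambda}/w$, and $G_v(u)\le e^{-\epsilon u}$ for $u\ge0$. So the first move applies whenever $v_j$ exceeds a bound that does not depend on $v$. This proves the first two claims and (2) for $k\le n$. The case $k>n$ follows because some $j\le n$ has $v_j=0$ and some $j\le n$ has $x_j=x^*$.

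Next consider the function $\sum_kx_kv_k/\Theta_0-\mathbb E\min_k(c_{1k}+v_k)$ on $\mathbb Z^m$. It is unchanged when a constant is added to $v$, and it tends to infinity on $\{\min v=0\}$. So it has a minimizer with $\min v=0$. Raising $v_k$ by one changes it by $x_k/\Theta_0-G_v(v_k)$, which is therefore nonnegative for every $k$. In particular $\Theta_0G_v(0)\le x^*$. Now lower to zero the price of every $k$ with $x_k=x^*$. The result lies in $\mathcal V$ and has value at least $\Theta_0$, so $\Delta\ge0$.

If some $x_j>1$, then setting $v_j=0$ and making the other prices of jobs up to $n$ very high gives $\Theta\ge1$. Thus $\Omega=\{\Theta<1\}$ up to a null set. Since $\Theta$ is homogeneous of degree one, $\int e^{-\Theta}dx=n!\operatorname{vol}\Omega$. There are $n!\binom mn$ assignments, so Theorem 3 and symmetry give $P(n,s,L)=\binom mn\int e^{-\Theta}dx=\mathbb Ee^{-\Delta}$. ■

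Let $N(g)=\#\{k\le m:x_k\ge g\}$. The *grid of phase* $\phi\in[0,1)$ is the increasing sequence $(g_z)_{z\in\mathbb Z}$ that has $g_z=e^{\lambda(z+\phi)}$ for all sufficiently negative $z$, and whose *cells* $[g_z,g_{z+1})$ have lengths satisfying
$$\ell_z=\ell_{z-1}\,e^{\epsilon N(g_z)}.\tag{3}$$
Since $N$ is nonincreasing, summing over the cells gives
$$e^{\epsilon N(g_z)}g_z\le g_{z+1}\le e^\lambda g_z.\tag{4}$$
Let $z(k)$ be the index of the cell containing $x_k$, and let $z^*$ be the index of the cell containing $x^*$. We attach to the grid the number $\theta^\phi=\ell_{z^*}/w$ and the price vector $v^\phi\in\mathcal V$ with $v^\phi_k=z^*-z(k)$.

**Lemma 4** *We have $\Theta=\max_\phi\theta^\phi$. For each maximizer $v$ in Lemma 3, exactly one $i\in\{0,\dots,m-1\}$ has $v^{i/m}=v$ and $\theta^{i/m}>e^{-\epsilon}\Theta$.*

**Proof:** We have $Y_v(-1)=1$ and $Y_v(u-1)/Y_v(u)=\exp(\epsilon\,\#\{k:v_k\le u\})$. For $v=v^\phi$ the count in this formula is $N(g_{z^*-u})$. Comparison with (3) gives $g_{z^*-u}=\theta^\phi G_v(u)$ for all $u$. Hence $\theta^\phi\le\operatorname{val}(v^\phi)\le\Theta$.

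Conversely, let $v$ be a maximizer and let $e^{-\epsilon}\Theta<\theta\le\Theta$. By (2), $N(\theta G_v(u))=\#\{k:v_k\le u\}$. So the numbers $\theta G_v(u)$ form a grid, and this grid has $\theta^\phi=\theta$ and $v^\phi=v$. As $\theta$ runs through its range, the phase runs through a half-open arc of length $\epsilon/\lambda=1/m$. Such an arc contains exactly one multiple of $1/m$. ■

For a fixed phase, the indices $z(1),\dots,z(n)$ determine the grid, because $N(g_z)=\#\{k:z(k)\ge z\}$. The set of $x$ with given indices is therefore a product of cells. We use this to obtain conditional independence.

We also need some routine facts about the sample. Its order statistics satisfy $x_{(i)}-x_{(i-1)}=E_i/(m-i+1)$, with independent mean-one exponential variables $E_i$. So the function
$$F(g)=\int_0^gN=\sum_{k\le m}\min(x_k,g)$$
has $F(x_{(i)})=E_1+\dots+E_i$. It follows from this representation and the law of large numbers that $x$ is whp *typical*, by which we mean the following.

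* **(T1)** $|F(g)-(m-N(g))|\le n^{0.6}$ for $0\le g\le x^*$.
* **(T2)** $\min_jx_j\ge n^{-2}$, $\ \frac12\le x^*\le2\log n$, $\ N(\frac12)\ge n/2$, and at least $n/20$ coordinates lie in $[0.1,0.2]$.
* **(T3)** At most $r=\lceil n^{-0.1}(\sqrt n+s)\rceil$ of $x_1,\dots,x_n$ exceed $x^*-n^{-0.1}/4$.

For (T3), note that $x^*-x_{(n-r)}\ge(E_{n-r+1}+\dots+E_n)/(s+r)$.

The next lemma handles scores that are much coarser than the critical scale.

**Lemma 5** *If $L\le n^{1.45}$, then $\Delta>n^{0.01}$ whp.*

**Proof:** Let $\mathcal E_i$ be the event that $i$ is the index that Lemma 4 attaches to the lexicographically first maximizer. These $m$ events partition the sample space. Fix $i$, use the grid of phase $i/m$, and write $v=v^{i/m}$, $\theta=\theta^{i/m}$ and $\tau=\operatorname{val}(v)$.

Condition on all the indices $z(j)$. Condition also on the index and value of the largest coordinate, and on those of the coordinate that attains $\tau$. The other coordinates, which we call *free*, are then independent, and $x_j$ has density proportional to $e^{-x}$ on
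$$I_j=\big[(\tau/\theta)\,g_{z(j)},\ \min(g_{z(j)+1},x^*)\big).$$
On $\mathcal E_i$ we have $\Theta=\tau<e^\epsilon\theta$, so we need only consider conditionings with $\tau<e^\epsilon\theta$.

Lowering a free coordinate within its interval preserves $\operatorname{val}(v)$ and does not raise the value of any other price vector. So if $v$ was the first maximizer, it remains so. Thus $\mathcal E_i$ is a decreasing event in the free coordinates. On this event $\Delta$ is a constant minus their sum.

Set $\rho=n^{-0.46}$. Suppose that $x$ is typical and that a free $x_j$ lies in $[0.1,0.2]$. If $I_j$ ends at $x^*$, its length is at least $0.3$. Otherwise, by (4), its length is at least $0.1(1-e^{-\epsilon(n/2-1)})$. Both exceed $2\rho$ for large $n$, because $\epsilon n\ge n^{-0.45}$. So we may further restrict to conditionings in which at least $n/21$ intervals have length at least $2\rho$.

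Cut each of these intervals, from the left, into as many pieces of length $2\rho$ as fit. The coordinate falls in one of the pieces with probability at least $1/2$. If it does, reveal the piece and the position modulo $\rho$, and hide only the bit that tells which half contains it. Reveal all other coordinates. Except with exponentially small probability, at least $n/50$ bits are hidden. They are independent, and each indicates the upper half with probability $1/(1+e^\rho)$. Let $H$ be their sum.

Given $H=h$, the upper halves form a uniformly random $h$-set. Since $\mathcal E_i$ is decreasing, $\Pr(\mathcal E_i\mid H=h)$ is nonincreasing in $h$. If $|h-\mathbb EH|\le\sqrt n\log n$ and $0\le h-h'\le\sqrt n/\log n$, then $\Pr(H=h)=O(\Pr(H=h'))$. Summing over $h'$ gives
$$\Pr(\mathcal E_i,\ H=h)=O\Big(\frac{\log n}{\sqrt n}\Big)\Pr(\mathcal E_i),$$
all probabilities being conditional. On $\mathcal E_i$, the condition $0\le\Delta\le n^{0.01}$ allows at most $n^{0.47}+1$ values of $H$. Removing the conditioning, we obtain
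$$\Pr(\mathcal E_i,\ x\text{ typical},\ \Delta\le n^{0.01})=O(n^{-0.03}\log n)\Pr(\mathcal E_i)+O(n^{-2}).$$
Summing over $i$ completes the proof. ■

In the remaining range the grids are nearly translates of one another, and the rounding error becomes a Brownian bridge in the phase.

**Lemma 6** *Let $L\ge n^{1.45}$, and set $t=\epsilon n^{3/2}$, $b=\epsilon ns$ and $\kappa=t+b$. If $t/\kappa\to\mu$, then $\Delta/\kappa$ converges in distribution to $\Gamma(\mu,1-\mu)$.*

**Proof:** Here $\lambda\le2n^{-0.45}$, and $\kappa$ has the order of $\lambda(\sqrt n+s)$. Consequently each of
$$\lambda n^{0.41},\qquad\lambda^2n^{0.6}\log n,\qquad\lambda^3n,\qquad\lambda^2s$$
is $o(\kappa)$. The estimates below hold whp, uniformly in the phase.

**Step 1: Rounding to midpoints.** For any grid, let $h_z$ be the midpoint of cell $z$, let $\omega_z=h_z-h_{z-1}=(\ell_{z-1}+\ell_z)/2$, and let $\hat x_k=h_{z(k)}$. Equation (3) says that $\ell_z-\ell_{z-1}=2\tanh(\epsilon N(g_z)/2)\,\omega_z$. Hence
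$$\ell_z=\sum_{u\le z}2\tanh\big(\epsilon N(g_u)/2\big)\,\omega_u.\tag{5}$$
For $q=1$ and $q=3$ we have
$$\sum_{u\le z}N(g_u)^q\,\omega_u=\sum_{k_1,\dots,k_q}\min(\hat x_{k_1},\dots,\hat x_{k_q},h_z).$$
By (4), $\hat x_k=x_k(1+O(\lambda))$. So this sum is $(1+O(\lambda))\int_0^gN^q$ for any $g$ in cell $z$, and (5) gives
$$\ell_z=\epsilon F(g)(1+O(\lambda)).\tag{6}$$
By (T1), $\int_0^{x^*}N^3=\int N^2\,dF=n^3/3+O(n^{2.6}+n^2s)$. Now take $z=z^*$ in (5), and use $2\tanh(a/2)=a-a^3/12+O(a^5)$ and $w=\epsilon(1+O(\epsilon))$. We obtain
$$\theta^\phi-\Theta_0=\sum_{k\le m}(\hat x_k-x_k)-\frac{t^2}{36}+o(\kappa).\tag{7}$$

**Step 2: A reference grid.** From now on $g_z$, $\ell_z$, $z(k)$ and $z^*$ refer to phase zero. The grid of a general phase is written $g^\phi_z$, with lengths $\ell^\phi_z$, and $\omega_z$ and $\hat x_k$ continue to refer to it. Set $\alpha_z=\epsilon N(g_z)$, and let $z_0$ be the index of the cell containing $n^{-2}/2$.

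By (6) and (T1), all cells have length at most $2\lambda$, and each contains $O(n^{0.6})$ of $x_1,\dots,x_n$. By (T2), $F(g)\ge\frac n2\min(g,\frac12)$, so $z^*-z_0=O(\lambda^{-1}\log n)$.

Call $k$ *ordinary* if $z(k)<z^*$, and let $\sum'$ denote a sum over ordinary $k$. The ordinary point of rank $i$ has $\ell_{z(k)}=\epsilon(i+O(n^{0.6}))$ and $\alpha_{z(k)}=\epsilon(m-i+O(n^{0.6}))$. Hence
$${\sum}'\ell_{z(k)}^2=\frac{t^2}3+O(\lambda^2n^{0.6}),\qquad{\sum}'\ell_{z(k)}\alpha_{z(k)}=\frac{t^2}6+o(\kappa).\tag{8}$$

Let $\mathcal F$ be generated by the indices $z(k)$ and by the index and value of $x^*$. Given $\mathcal F$, the positions $U_k=(x_k-g_{z(k)})/\ell_{z(k)}$ of the ordinary points are independent. The density of $U_k$ is proportional to $e^{-\ell_{z(k)}u}$ on $[0,1)$, so it is $1+O(\lambda)$.

For a run $I$ of consecutive cells below $z^*$, let $n_I$ be the number of points in it. Whp, for every such run and every arc $C$ of the circle,
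$$\#\{k:z(k)\in I,\ U_k\in C\}-n_I|C|=O\Big(\sqrt{n_I|C|\log n}+\log n+\lambda n_I|C|\Big).\tag{9}$$
Indeed, the runs give at most $n^2$ different sets of points. Bernstein's inequality and a union bound cover the arcs whose ends are multiples of $1/n$, and every other arc lies between two of these.

For real $y$ define
$$f_k(y)=\mathbf 1\big[U_k<\{y\}\big]-\{y\},\qquad\xi(y)={\sum}'\,\mathbf 1\big[z(k)=\lfloor y\rfloor\big]f_k(y).$$
On the circle, $f_k$ vanishes at $0$, has slope $-1$, and jumps only at $U_k$. Let $n_z$ be the number of ordinary points in cell $z$. For $0\le p<1$ and any $z_1$, (9) and the bound $|\xi(z+p)|\le n_z$ give
$$\sum_{z\le z_1}\xi(z+p)=O(n^{0.55}),\qquad\xi(z+p)=O\big(\sqrt{n_z\log n}+\lambda n_z\big)=O(n^{0.31}).\tag{10}$$

**Step 3: The other grids are nearly translates.** Let $\psi$ be the piecewise linear function with $\psi(g_z)=z$. For a phase $\phi$, define the *nodes* $y_z=\psi(g_z^\phi)$ and set $d_z=y_{z+1}-y_z-1$. For $z\le z_0+1$ we have $y_z=z+p$, where $p=(e^{\lambda\phi}-1)/(e^\lambda-1)$. The offset $p$ runs through $[0,1)$ as $\phi$ does. Set $\delta=\lambda n^{-0.4}$.

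We first show that if $z_1\le z^*+1$ and $|d_z|\le\delta$ for all $z<z_1$, then
$$y_z=z+p+O(n^{-0.4}\log n)\ \text{ for }z\le z_1,\qquad\sum_{z\le z_1}\big(\xi(y_z)-\xi(z+p)\big)=O(n^{0.41}).\tag{11}$$
The first statement follows from the bound on $z^*-z_0$. For the second, (10) lets us discard a bounded number of cells at the upper end. Cut the remaining cells, from $z_0$ on, into $O(n^{0.2}\log n)$ runs of at most $n^{-0.2}/\lambda$ cells each.

The nodes within distance two of a run $I$ have their fractional parts in a closed arc $C_I$ of length $O(n^{-0.6})$. Choose $p_I\in C_I$. On $C_I$ the function $f_k$ varies by at most $|C_I|+\mathbf 1[U_k\in C_I]$. If $0\notin C_I$, each cell of $I$ contains exactly one node. If $0\in C_I$, each cell contains at most two, and the same bound holds for $|f_k|$ itself. In both cases (9) gives
$$\sum_{u:\,\lfloor y_u\rfloor\in I}\xi(y_u)=\sum_{z\in I}\xi(z+p_I)+O(n_In^{-0.6}+\log n).$$
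Applying (9) to the arc between $p_I$ and $p$ shows that replacing $p_I$ by $p$ costs
$$O\big((\sqrt{n_In^{-0.4}}+1+\lambda n_In^{-0.4})\log n\big).$$
By the Cauchy–Schwarz inequality, the errors over all runs total $O(n^{0.4}\log^{3/2}n)$. This proves (11).

We next show that
$$|d_z|\le\delta\quad\text{whenever }y_z<z^*.\tag{12}$$
Let $\Lambda$ be the piecewise linear function with $\Lambda(z)=\log\ell_z$. Its slope on $[z-1,z]$ is $\alpha_z\in[0,\lambda]$. For $|d|\le\lambda$, direct expansion gives
$$\log\big(\psi^{-1}(y+1+d)-\psi^{-1}(y)\big)=\Lambda(y)+d+O(\lambda^2).$$
The left side increases with $d$. So $r_z=\log\ell_z^\phi-\Lambda(y_z)$ satisfies $d_z=r_z+O(\lambda^2)$ whenever $|r_z|\le\lambda/2$. For $z\le z_0$ we have $r_z=O(\lambda^2)$.

Assume inductively that $|r_u|\le\delta/2$ for all $u<z$, and that $y_z<z^*$. For $y<z^*$ we have the exact identity
$$\Lambda(y)-\Lambda(y-1)=\epsilon N(\psi^{-1}(y))+\epsilon\,\xi(y).$$
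Also $\Lambda(y_u-1)-\Lambda(y_{u-1})=\gamma_ud_{u-1}$ for some $\gamma_u\in[0,\lambda]$. Thus (3) becomes
$$r_u=(1-\gamma_u)\,r_{u-1}-\epsilon\,\xi(y_u)+O(\lambda^3),\qquad z_0<u\le z .$$
By (10) and (11), the partial sums of $\xi(y_u)$ are $O(n^{0.55})$. When the recursion is unrolled, the coefficients $\prod_{u<u'\le z}(1-\gamma_{u'})$ are monotone in $u$ and lie in $[0,1]$. Summation by parts gives $r_z=O(\epsilon n^{0.55}+\lambda^2\log n)=o(\delta)$. This closes the induction and proves (12).

**Step 4: The rounding error of the ordinary points.** On each cell $[g^\phi_u,g^\phi_{u+1})$ define $Q(g)=\frac12(g-g^\phi_u)(g^\phi_{u+1}-g)$. Then $\hat x_k-x_k=Q'(x_k)$, where $Q'$ is the right derivative. The function $Q'$ has slope $-1$ and jumps by $\omega_u$ at $g_u^\phi$. On each reference cell, write $Q'$ as its average plus its centered linear and jump parts. This gives the exact formula
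$${\sum}'(\hat x_k-x_k)={\sum}'\ell_{z(k)}\big(\tfrac12-U_k\big)-\sum_u\omega_u\,\xi(y_u)+\sum_{z<z^*}n_z\frac{Q(g_{z+1})-Q(g_z)}{\ell_z}.\tag{13}$$
Set $A(p)=\sum'\ell_{z(k)}f_k(p)$. The first sum on the right is $\int_0^1A$.

In the second sum the weights $\omega_u$ are nondecreasing and at most $2\lambda$. By (11), (12) and summation by parts, we may replace $y_u$ by $u+p$ at a cost of $O(\lambda n^{0.41})$. Since $\omega_u=\ell_u(1+O(\lambda))$, it follows from (10) that replacing $\omega_u$ by $\ell_u$ then costs
$$O\Big(\lambda^2\sum_u|\xi(u+p)|\Big)=O\Big(\lambda^2\big(\sqrt{n/\lambda}\,\log n+\lambda n\big)\Big)=o(\kappa).$$
So the second sum is $A(p)+o(\kappa)$.

For the third sum let $\chi(y)=\{y\}(1-\{y\})$, which is even, periodic and 1-Lipschitz. If $z\le z^*$ and $y_u<z\le y_{u+1}$, then (12) gives
$$Q(g_z)=\tfrac12\ell_{z-1}\ell_z\big(\chi(y_u)+O(\delta)\big).$$
The values of $\chi$ at consecutive nodes differ by at most $\delta$, and $\frac12(\ell_{z+1}-\ell_{z-1})=\ell_z(\alpha_z+O(\delta))$ for $z<z^*$. Together with (11), these facts give
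$$\frac{Q(g_{z+1})-Q(g_z)}{\ell_z}=\ell_z\alpha_z\,\chi(p)+O(\lambda\delta\log n).$$
By (8), the third sum is $\chi(p)\,t^2/6+o(\kappa)$.

We now center $A$. Since $\Pr(U_k<p\mid\mathcal F)=p+\frac12\ell_{z(k)}\chi(p)+O(\lambda^2)$, equation (8) gives $\mathbb E[A(p)\mid\mathcal F]=\chi(p)\,t^2/6+o(\kappa)$. Let $A^0=A-\mathbb E[A\mid\mathcal F]$. The terms containing $\chi(p)$ in (13) cancel, and $\int_0^1\chi=1/6$. Therefore
$${\sum}'(\hat x_k-x_k)=t\,Z_n(p)+\frac{t^2}{36}+o(\kappa),\qquad\text{where }\ Z_n(p)=\frac1t\Big(\int_0^1A^0-A^0(p)\Big).\tag{14}$$
The constant $t^2/36$ cancels the one in (7).

**Step 5: The spare jobs and the limit.** By (T3), only $o(\sqrt n+s)$ of the indices $k\le n$ are not ordinary. Each contributes at most $\lambda$ to (7), so together they contribute $o(\kappa)$.

The $s$ remaining points equal $x^*$. Let $\tilde p\in(0,1]$ be the fraction of their cell, in the grid of phase $\phi$, that lies above $x^*$. By (6), the cells of both grids near $x^*$ have length $\epsilon n(1+o(1))$. So these points contribute $b(\tilde p-\frac12)+o(\kappa)$. By (11) and (12), $\tilde p\equiv p-p^*+o(1)$ modulo one, where $p^*=\{\psi(x^*)\}$. Equations (7) and (14) now give
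$$\theta^\phi-\Theta_0=t\,Z_n(p)+b\big(\tilde p-\tfrac12\big)+o(\kappa).$$

By (8) and Theorem 2, applied conditionally on $\mathcal F$, the periodic process $Z_n$ converges weakly to $-Z/\sqrt3$. In particular it is asymptotically equicontinuous, so we may replace $Z_n(p)$ by $Z_n(p^*+\tilde p)$. The number $p^*$ is $\mathcal F$-measurable, and the law of $Z$ is invariant under rotations and a change of sign. Hence $Z_n(p^*+\cdot)$ converges weakly to $Z/\sqrt3$.

As $\phi$ varies, the values of $\tilde p$ come within $o(1)$ of every point of $[0,1]$. Taking the maximum over $\phi$ and using Lemma 4 completes the proof. ■

**Proof of Theorem 4:** By Lemma 2 we may use the geometric model, in which $P(n,s,L)=\mathbb Ee^{-\Delta}$ with $\Delta\ge0$. Define $t$, $b$ and $\kappa$ as in Lemma 6. By passing to subsequences, it is enough to treat sequences along which $t/\kappa\to\mu$ and $\kappa\to\kappa_0\in[0,\infty]$, and $L$ stays on one side of $n^{1.45}$.

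If $\kappa_0<\infty$, then $L\ge n^{1.45}$ for large $n$. By Lemma 6, both $\Delta$ and $\Gamma(t,b)$ converge in distribution to $\kappa_0\Gamma(\mu,1-\mu)$, and bounded convergence applies.

If $\kappa_0=\infty$, then $\Gamma(t,b)\to\infty$ in probability, because $\Gamma(\mu,1-\mu)>0$ almost surely. By Lemma 5 or Lemma 6, the same is true of $\Delta$. So both expectations tend to zero. ■

## 5 Conclusions

We asked how likely it is that the optimal partition offers any choice of jobs. For independent sailors with integer scores, Theorem 3 gives an exact answer in terms of a volume. For independent uniform or geometric scores, complete eligibility and at most $2n$ jobs, Theorem 4 gives the answer up to $o(1)$ for every number of levels. In these models ties disappear when the number of levels passes $n^{3/2}+ns$. The transition follows the Airy law (1) when the spare jobs number much less than $\sqrt n$, and an exponential law when they number much more.

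These results concern the existence of a choice, and they do not give the lengths of the job lists. We have not determined the law of the dimension of the optimal set in the critical range. We have also not evaluated the volume for correlated scores, such as the sums of subscores in the Navy model.
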